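\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ee{\mathrm{e}}
\def\Nbad{N_{\mathrm{bad}}}
\def\Nfar{N_{\mathrm{far}}}

\title{Count-Min sketch with conservative updates behaves like Space-Saving on every stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min sketch with \textit{conservative update} estimates the frequencies of keys in a stream using $n$ counters and $k$ hash functions, without storing any key. Its estimates depend on the order of the input, and precise analyses have so far required a stochastic or otherwise special input. We describe the estimates on an arbitrary stream. With fully random hashing and as $k$ grows, they are asymptotically those of the deterministic Space-Saving (Misra--Gries) algorithm with $B=n\ln k/k$ cells. More precisely, the estimate of any given key lies, with high probability, between its Space-Saving estimates for two table sizes $(1\pm o(1))B$, up to a vanishing fraction of the smallest count in the table. The result is uniform in the length of the stream, its frequencies and its order. The relative gap $O(\ln\ln k/\ln k)$ between the two sizes is optimal, because of the distance between the saturation threshold of a Bloom filter and the peelability threshold of a random hypergraph. We derive explicit formulas for the error of individual keys, including for Zipf's frequencies in random and in sorted order.
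\end{abstract}

\section{Introduction}

A \textit{Count-Min sketch} \cite{CM05}, like the closely related \textit{Spectral Bloom filter} \cite{CohenMatias03}, answers approximate queries on the number of occurrences of a key in a stream. Every key is hashed to $k$ out of $n$ counters. An occurrence increments these counters, and a query returns the smallest of them. Under \textit{conservative update} \cite{EV02,CohenMatias03}, an occurrence increments only those counters of the key that attain the minimum. The estimates remain upper bounds on the true counts and can only improve. However, the sketch is no longer linear. Each counter depends on the others and on the order of the stream, which makes the error hard to predict.

A second classical approach to the same problem uses no hashing. The algorithms of Misra and Gries \cite{MG82} and \textit{Space-Saving} \cite{MAE05}, which are isomorphic \cite{ACHPWY13}, keep a table of $b$ keys with their counts and evict keys by a deterministic rule. They are well understood, see e.g.\ \cite{BICS10}. These \textit{counter-based} algorithms and the sketches are usually presented as two different families \cite{CH08}.

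Several analyses of conservative update are available. Bianchi et al.\ \cite{BDLS12} observed that frequent keys are counted almost exactly while the other estimates gather at a common \textit{error floor}. They proposed a fluid model for the floor when all keys of the stream are distinct. For the same input, Ben Mazziane and Marfoq \cite{BM24} obtained bounds from finite Markov chains and solved the case $k=n-1$. Einziger and Friedman \cite{EF15} modelled the sketch as a stack of Bloom filters, one per counter value, a point of view that we also adopt. Ben Mazziane, Alouf and Neglia \cite{BAN22} proved upper bounds on the error of each key for i.i.d.\ streams.

Our starting point is the work of Fusy and Kucherov \cite{FK22}, who view conservative update as a process on the hash hypergraph. For uniformly distributed keys, they proved that the relative error vanishes below the \textit{peelability threshold}. They also computed the error on one family of non-peelable hypergraphs, the duals of complete hypergraphs. They asked how to quantify the transition between frequent and infrequent keys under Zipf's distribution, and studied it experimentally in \cite{FK23}. None of these works determines the estimates on a general stream.

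In this paper, we show that conservative update simulates Space-Saving. We first observe that on the dual complete hypergraphs of \cite{FK22} the two algorithms coincide exactly, whatever the input. Our main result is that the same holds asymptotically on random hash hypergraphs: when $k$ is large, the sketch behaves on \textit{every} stream like Space-Saving with
\[
B=\frac{n\ln k}{k}
\]
cells. The comparison is two-sided and concerns each key separately. It therefore predicts the error on a given input, with its leading constant, by a computation that does not involve the hash functions. It follows from two non-asymptotic inequalities, which for a fixed $k\geq 6$ compare the sketch with two tables of size $\Theta(n)$.

The number $B$ has a simple origin. A key typically has a counter that is not used by $(1-\varepsilon)B$ given other keys, and has none that is not used by $(1+\varepsilon)B$ of them. The difficulty is that this rule fails for a positive fraction of the insertions. Each failure changes the array and may cause further failures, and the same hash values are reused along a stream of unbounded length. Most of our work consists in bounding these cascades.

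Section~\ref{sec:def} defines the two algorithms. Section~\ref{sec:hash} introduces the hashing model and proves the exact identity on dual complete hypergraphs. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. In Section~\ref{sec:streams}, we apply them to several families of streams and show that their precision is optimal.

\section{Conservative update and Space-Saving}\label{sec:def}

A \textit{stream} is a sequence $e_1,\ldots,e_T$ of keys from an infinite universe. We call step $t$ an \textit{insertion} of $e_t$, and write $a_e(t)$ for the number of insertions of $e$ among the first $t$. For all quantities depending on time, an omitted argument in a statement means time $T$. We write $x_+=\max(x,0)$.

The sketch has a set $V$ of $n$ counters $c_v$, initially $0$, and each key $e$ has a set $h(e)\subseteq V$ of $k$ counters. The estimate of $e$ is $c_e(t)=\min_{v\in h(e)}c_v(t)$. \textit{Conservative update} sets
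\begin{equation}\label{eq:cu}
c_v(t)=\max\big(c_v(t-1),\ c_{e_t}(t-1)+1\big)\qquad\text{for } v\in h(e_t),
\end{equation}
and leaves the other counters unchanged. Counters never decrease, and an insertion of $e$ increases $c_e$ by exactly $1$. The update is a monotone function of the array, so deleting insertions from the stream can only lower the counters.

\textit{Space-Saving} with $b$ cells stores in each cell a key and a count. Initially the cells are empty and the counts are $0$. An insertion of a stored key increments its count. Any other key takes over a cell of smallest count, and increments that count. The \textit{floor} $f_b(t)$ is the smallest count in the table. The estimate $s^b_e(t)$ is the count of $e$ if $e$ is stored, and the floor otherwise. Dropping $b$ from the notation, we have
\begin{equation}\label{eq:ss}
s_e(t)=\max\big(s_e(t-1)+\mathbf{1}_{e=e_t},\ f(t)\big).
\end{equation}
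The differences $g_e=s_e-f$ follow the Misra--Gries rule \cite{MG82,ACHPWY13}: an insertion of $e$ increments $g_e$, and if $b$ keys now have a positive value, then a \textit{round} takes place, in which these $b$ values are decremented and $f$ is incremented. In particular,
\begin{equation}\label{eq:mass}
t=b f(t)+\sum_e g_e(t),\qquad 0\leq g_e(t)\leq a_e(t),
\end{equation}
and the sum has fewer than $b$ nonzero terms.

The \textit{level} of insertion $t$ is $\ell_t=s_{e_t}(t)$. The insertions of a given key have strictly increasing levels. Let $M_j$ be the set of keys that have an insertion of level $j$, and let $F=f(T)$. These objects depend only on the stream and on $b$.

\begin{lemma}\label{lem:levels}
\begin{itemize}
\item[(a)] $s_e(t)-a_e(t)=\max_{0\leq t'\leq t}\big(f(t')-a_e(t')\big)$. In particular $a_e(t)\leq s_e(t)\leq a_e(t)+f(t)$.
\item[(b)] If $f(t)<j\leq s_e(t)$, then $e$ has an insertion of level $j$ among the first $t$.
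\item[(c)] For $1\leq j\leq F$, $M_j$ is the set of the $b$ keys decremented in the $j$-th round. Moreover $|M_{F+1}|<b$, and $M_j\subseteq M_{F+1}$ for $j>F$.
\end{itemize}
\end{lemma}
\begin{proof}
Iterating \eqref{eq:ss} gives (a). An estimate passes from $j-1$ to $j$ either by an insertion of level $j$ or because the floor reaches $j$, which gives (b). Hence, as long as $f<j$, the keys with $s_e\geq j$ are those that have had an insertion of level $j$. The $j$-th round occurs when their number reaches $b$, and all later insertions have level greater than $j$. This proves the claims on $M_1,\ldots,M_{F+1}$. The last inclusion follows from (b).
\end{proof}

\section{Hash hypergraphs and Space-Saving as a CU-process}\label{sec:hash}

The sets $h(e)$ are the edges of the \textit{hash hypergraph}, and following \cite{FK22} we call \eqref{eq:cu} the \textit{CU-process} on this hypergraph. Space-Saving is itself such a process.

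\begin{proposition}\label{prop:exact}
Let $E$ be a set of $m\geq b$ keys containing those of the stream. Take one counter for each subset $S\subseteq E$ of size $b-1$, and let $h(e)=\{S: e\notin S\}$. Then $c_e(t)=s^b_e(t)$ for all $e\in E$ and all $t$.
\end{proposition}
\begin{proof}
We show by induction that $c_S=\max_{e\in E\setminus S}s_e$ for all $S$. This implies $c_e=s_e$: at most $b-1$ keys have an estimate larger than $s_e$, and some $S\in h(e)$ contains them all. An insertion of $e$ thus replaces $c_S$ by $\max(c_S,s_e+1)$ for $S\not\ni e$, which matches the increment of $s_e$. If a round follows, every $S$ misses one of the $b$ keys whose estimate is at least the new floor. Raising the other estimates to the floor therefore changes none of the maxima.
\end{proof}

This hypergraph is the dual of the complete $r$-uniform hypergraph on $m$ vertices, with $r=m-b+1$. The overestimation factor $m/(m-r+1)$ found in \cite[Section~6]{FK22} for uniform input is thus the factor $m/b$ of Space-Saving. The case $b=2$ is the sketch with $k=n-1$ of \cite{BM24}.

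From now on, the hypergraph is random and the stream is fixed independently of it. The sets $h(e)$ are independent. Either each is a uniform $k$-subset of $V$ (\textit{single array}), or $V$ is split into $k$ rows of equal size and $h(e)$ has one uniform counter in each row, independently. Our main results hold in both models. We put
\[
w=n/k,
\]
so that $\PP(v\in h(e))=1/w$. For a set $M$ of keys, we write $h(M)=\bigcup_{e\in M}h(e)$. We need two standard facts.

\begin{lemma}\label{lem:na}
Let $M$ be a set of keys, $\kappa=(1-1/w)^{|M|}$, $Q\subseteq V$ and $\xi\geq 1$. Then
\[
\PP\big(Q\subseteq h(M)\big)\leq(1-\kappa)^{|Q|},\qquad
\EE\,\xi^{|Q\cap h(M)|}\leq \ee^{\xi(1-\kappa)|Q|},\qquad
\EE\,\xi^{|Q\setminus h(M)|}\leq \ee^{\xi\kappa|Q|}.
\]
\end{lemma}
\begin{proof}
By \cite{JP83}, the coordinates of a uniformly permuted vector are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables. So the indicators of the events $v\in h(M)$, each of mean $1-\kappa$, are negatively associated. For nonnegative functions of distinct indicators, all increasing or all decreasing, the expectation of the product is then at most the product of the expectations. The three bounds follow.
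\end{proof}

For an integer $\sigma\geq1$, a set $P$ of keys is \textit{$\sigma$-expanding} if $|h(J)|\geq(k-2)|J|$ for every $J\subseteq P$ with $|J|\leq\sigma$.

\begin{lemma}\label{lem:exp}
If $12k^2\sigma|P|\leq w^2$, then $P$ is $\sigma$-expanding with probability at least $1-2/\sigma$.
\end{lemma}
\begin{proof}
Let $J\subseteq P$ have size $i\in[1..\sigma]$, and let $\xi=2w/(ki)$. We have $\xi\geq1$ because $i^2\leq\sigma|P|$. Reveal the edges of $J$ one by one, and apply Lemma~\ref{lem:na} to each, with $Q$ the union of the previous ones. This gives $\EE\,\xi^{ki-|h(J)|}\leq(\ee^{\xi ki/w})^i=\ee^{2i}$. Hence $J$ violates the condition with probability at most $(\ee/\xi)^{2i}$. The union bound gives a failure probability of at most
\[
\sum_{i=1}^{\sigma}\Big(\frac{\ee|P|}{i}\cdot\frac{\ee^2k^2i^2}{4w^2}\Big)^i\leq\sum_{i=1}^\sigma\Big(\frac{i}{2\sigma}\Big)^i\leq\sum_{i\geq1}\frac{i}{\sigma}2^{-i}=\frac2\sigma .
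\]
\end{proof}

\section{Main results}\label{sec:main}

Recall that $B=w\ln k$, and let
\[
B^{-}=\lfloor w(\ln k-5\ln\ln k)\rfloor,\qquad B^{+}=\lfloor w(\ln k+5\ln\ln k)\rfloor .
\]

\begin{theorem}[equivalence]\label{thm:main}
Let $k$ be larger than an absolute constant, and let $n\geq k\ln k$. For every stream and every key $p$, occurring in the stream or not,
\begin{equation}\label{eq:main}
s_p^{B^+}-\frac{f_{B^+}}{\ln k}\ \leq\ c_p\ \leq\ s_p^{B^-}+\frac{f_{B^-}}{\ln k}
\end{equation}
with probability $1-O(1/\ln k)$. The implied constant is absolute.
\end{theorem}

The additive terms are measured against the floor, which bounds the \textit{error} of Space-Saving by Lemma~\ref{lem:levels}(a). They do not grow with the counts of the heaviest keys. Indeed, any $r<b$ keys account for at most $rf_b$ of the $bf_b$ insertions of level at most $f_b$. So $f_b\leq T_r/(b-r)$, where $T_r$ counts the insertions outside the $r$ most frequent keys; this is the tail bound of \cite{BICS10}. Two table sizes are needed in \eqref{eq:main}, and we show in Section~\ref{sec:window} that their difference has the optimal order.

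Theorem~\ref{thm:main} follows from the next two statements, which hold for every stream and every key $p$.

\begin{theorem}[lower bound]\label{thm:lower}
Let $1\leq k\leq n$, let $b\geq 2w$, and put $x=b/w$. Then
\[
\EE\,(s^b_p-c_p)_+\ \leq\ 6\sqrt{kx\,\ee^{-x}}\ f_b .
\]
\end{theorem}

\begin{theorem}[upper bound]\label{thm:upper}
Let $6\leq k\leq n$, let $b\geq1$, and put $\delta=\big(1-(1-1/w)^b\big)^k$. There is an absolute constant $C$ such that, for $0<\varepsilon\leq1$,
\[
\PP\big(c_p>s^b_p+\varepsilon f_b\big)\ \leq\ Ck^7\delta^{1/4}/\varepsilon .
\]
\end{theorem}

Here $\delta$ is the usual expression for the false positive rate of a Bloom filter holding $b$ keys. For instance, $\delta\leq 2^{-k}$ if $b\leq(w-1)\ln2$, and then both $\varepsilon$ and the failure probability can be taken exponentially small in $k$. For fixed $k\geq 6$ and $\varepsilon$, the two theorems compare the sketch with two tables of size $\Theta(n)$. We have not optimized the exponents $7$ and $1/4$.

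\section{Proofs of main results}\label{sec:proofs}

We fix the stream, the key $p$ and the size $b$, and use the notation of Section~\ref{sec:def}. Both proofs rely on a potential function attached to a process that does not see $h(p)$. The random hypergraph enters only through sets of keys determined in advance by the stream. No independence between different moments of the stream is needed.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\gamma=\sqrt{kx\ee^{-x}}$. Since $s_p-c_p\leq s_p-a_p\leq F$, we may assume $\gamma\leq1/6$. By Lemma~\ref{lem:levels}(a), there is a time $t^*$, determined by the stream, such that $s_p(T)=f(t^*)+a_p(T)-a_p(t^*)$. Let $c'$ be the CU-process that ignores the insertions of $p$. Its array is independent of $h(p)$, and $c'\leq c$. As every insertion of $p$ increments $c_p$,
\begin{equation}\label{eq:tstar}
s_p(T)-c_p(T)\leq f(t^*)-c'_p(t^*).
\end{equation}

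For $j\leq F$, let $M'_j=M_j\setminus\{p\}$ and
\[
H_j=\max\big\{\,|V\setminus h(M'_j\setminus A)|-|A|\ :\ A\subseteq M'_j,\ |A|\leq w\,\big\}\ \geq 0 .
\]
Thus $H_j$ is small when $M'_j$ covers almost all counters, even after the loss of a few keys.

\begin{lemma}\label{lem:H}
$\EE H_j\leq 6\gamma w$.
\end{lemma}
\begin{proof}
Each set $M_j'\setminus A$ has at least $b-2w$ keys. Put $\mu=n\ee^{2-x}$. By Lemma~\ref{lem:na}, for $\xi\geq1$,
\[
\EE\,\xi^{H_j}\leq\sum_A\xi^{-|A|}\ee^{\xi\mu}\leq\exp(b/\xi+\xi\mu).
\]
Take $\xi=\sqrt{b/\mu}=x/(\ee\gamma)$, which is at least $\ee$. Jensen's inequality gives $\EE H_j\leq 2\sqrt{b\mu}=2\ee\gamma w$.
\end{proof}

We run $c'$ and the Misra--Gries rule side by side. We maintain an integer $\psi$, initially $0$, which plays the role of a floor for $c'$. Define
\[
\Phi=\sum_{v\in V}(\psi-c'_v)_+\ +\ \sum_{e\neq p}\big(g_e-(c'_e-\psi)_+\big)_+ .
\]
Initially $\Phi=0$. We split each step into the insertion itself and the round that may follow.

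\textit{An insertion does not increase $\Phi$.} An insertion of $p$ changes no term. Consider an insertion of $e\neq p$. Counters can only grow, so no term other than that of $e$ can increase. If $c'_e\geq\psi$, then $g_e$ and $(c'_e-\psi)_+$ both increase by $1$, and the term of $e$ is unchanged. If $c'_e<\psi$, the term of $e$ increases by $1$, but a counter below $\psi$ is incremented and the first sum decreases by at least $1$.

\textit{Rounds.} Just before the $j$-th round, the keys with $g_e\geq1$ are those of $M_j$. Let $A=\{e\in M'_j: c'_e\leq\psi\}$. We increment $\psi$ in this round if and only if $|A|\leq w$. In both cases, the term of each $e\in A$ equals $g_e$ and decreases by $1$, and the terms of keys outside $M_j$ remain $0$.
\begin{itemize}
\item If $|A|>w$, no term increases, so $\Phi$ decreases by at least $w$.
\item If $|A|\leq w$, the terms of the keys of $M'_j\setminus A$ are unchanged. The first sum increases by the number of counters that had $c'_v\leq\psi$, and these all lie outside $h(M'_j\setminus A)$. So $\Phi$ increases by at most $H_j$.
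\end{itemize}
Up to time $t^*$, there are $f(t^*)-\psi$ rounds of the first kind. Hence, at time $t^*$,
\begin{equation}\label{eq:Phi}
\Phi+w\,(f(t^*)-\psi)\leq H_1+\cdots+H_F .
\end{equation}
At the same time, $(f(t^*)-c'_p)_+\leq f(t^*)-\psi+\sum_{v\in h(p)}(\psi-c'_v)_+$. Neither $\psi$ nor the array $c'$ depends on $h(p)$, so the average of the last sum over $h(p)$ is at most $\Phi/w$. By \eqref{eq:tstar}, \eqref{eq:Phi} and Lemma~\ref{lem:H},
\[
\EE\,(s_p-c_p)_+\leq\frac1w\sum_{j\leq F}\EE H_j\leq6\gamma F .
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\eta=\delta^{1/4}$. We may assume $k^7\eta\leq1$. Then $b\leq w\ln k\leq w\sqrt k$, since otherwise $\delta\geq(1-1/k)^k\geq1/4$.

Let $L=F+1$. We call the keys of $M_L$ the \textit{top keys}, and put $M^*_j=M_{\min(j,L)}$. By Lemma~\ref{lem:levels}, $M_j\subseteq M_j^*$, $|M^*_j|\leq b$, and at most $2bL$ insertions have level at most $2L$. Insertions of higher level can be arbitrarily many. They will be handled by the following consequence of Lemma~\ref{lem:levels}(b).
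\begin{itemize}
\item[$(*)$] An insertion of level greater than $2L$ is an insertion of a top key, and is preceded by $L$ insertions of the same key of levels $L+1,\ldots,2L$. For all these levels, $M^*_j=M_L$.
\end{itemize}

\subsubsection{The excess of a counter}

The value that Space-Saving predicts for counter $v$, and the truncated \textit{excess} of this counter, are
\[
\bar c_v(t)=\max\big(\{f(t)\}\cup\{\ell_{t'}: t'\leq t,\ v\in h(e_{t'})\}\big),\qquad
z_v(t)=\min\big(L,\ (c_v(t)-\bar c_v(t))_+\big).
\]
A counter $u\in h(e_t)$ is \textit{private} for insertion $t$ if $u\notin h(M^*_{\ell_t}\setminus\{e_t\})$.

\begin{lemma}\label{lem:z}
At insertion $t$, the excess of a counter outside $h(e_t)$ does not increase. For $v\in h(e_t)$ we have $z_v(t)\leq z_v(t-1)+1$, and for every private counter $u$,
\[
z_v(t)\leq\max\big(z_v(t-1),\,z_u(t-1)\big).
\]
\end{lemma}
\begin{proof}
The first two claims hold because $\bar c_v$ is nondecreasing. For the third, note that $f(t-1)<\ell_t$ and that earlier insertions of $e_t$ have levels below $\ell_t$. Any other key with an earlier insertion of level at least $\ell_t$ belongs to $M_{\ell_t}$ by Lemma~\ref{lem:levels}(b), so it does not use $u$. Thus $\bar c_u(t-1)+1\leq\ell_t\leq\bar c_v(t)$. It remains to subtract $\bar c_v(t)$ from the inequality $c_v(t)\leq\max(c_v(t-1),c_u(t-1)+1)$, and to truncate.
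\end{proof}

Let $Z=\max_{u\in h(p)}z_u(T)$. We will prove that
\begin{equation}\label{eq:goal}
\EE Z=O(k^7\eta L).
\end{equation}
This implies the theorem. Indeed, by Lemma~\ref{lem:na}, with probability at least $1-\delta$ some $u\in h(p)$ lies outside $h(M_L\setminus\{p\})$, and then $\bar c_u(T)\leq s_p$. In that case, $c_p>s_p+\varepsilon F$ implies $Z>\varepsilon F$, hence $Z\geq\max(1,\varepsilon F)\geq\varepsilon L/2$. We conclude by Markov's inequality.

If $b\leq\eta^{-3}$, then \eqref{eq:goal} is immediate. By Lemma~\ref{lem:z}, $\max_vz_v$ increases only at insertions without a private counter, and by at most $1$. Since $Z\leq L$, property $(*)$ shows that $Z$ is at most the number of such insertions of level at most $2L$. So $\EE Z\leq2bL\delta\leq2\eta L$.

We now assume $b>\eta^{-3}$, and set
\[
D=\lceil b/\eta\rceil,\qquad \sigma=\lfloor w^2/(24k^2D)\rfloor .
\]
As $w^2\geq b^2/k$ and $D\leq2b/\eta$, we have $w^2/(24k^2D)\geq b\eta/(48k^3)\geq1$. Therefore
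\begin{equation}\label{eq:sigma}
\frac1\sigma\leq\frac{96k^3}{b\eta}\leq96k^3\eta^2 .
\end{equation}
Below, \textit{expanding} means $\sigma$-expanding. By Lemma~\ref{lem:exp}, a fixed set of at most $2D$ keys is expanding with probability at least $1-2/\sigma$.

\subsubsection{An auxiliary process}

By Lemma~\ref{lem:z}, an insertion with three private counters can spread a given excess only if three of its counters already have it. On an expanding set of keys such a propagation dies out, by the kind of counting used for expander codes \cite{SS96}. The set of all keys of the stream is too large to be expanding. We therefore restrict the propagation to a moving pool of recently inserted keys, and pay separately when this restriction takes effect.

\paragraph{Pools.} Let $W=M_L\setminus\{p\}$. Every key $e\notin W\cup\{p\}$ has a \textit{credit} $q_e$, initially $0$. At an insertion $t$ of such a key, we add $2k$ to its credit and define the \textit{pool}
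\[
P_t=W\cup\{e:q_e>0\}.
\]
At the end of the step, as long as at least $D$ credits are positive, we decrement all positive credits. Each such operation is a \textit{tick}. Credits, pools and ticks do not depend on $h$. We have $|P_t|\leq b+D\leq2D$. Keys outside $M_L$ have at most $bF$ insertions in total, so there are at most $2kbL/D$ ticks.

\paragraph{Bad insertions.} Insertion $t$ is \textit{crowded} if at most three counters of $h(e_t)$ lie outside $h(M^*_{\ell_t}\setminus\{e_t,p\})$. By Lemma~\ref{lem:na}, and since $k\geq6$, this has probability at most
\begin{equation}\label{eq:crowded}
\binom k3\delta^{(k-3)/k}\leq k^3\eta^2 .
\end{equation}
An insertion $t$ of a key other than $p$ is \textit{bad} if it is crowded, or if $e_t\notin W$ and $P_t$ is not expanding. Otherwise it is \textit{good}. Let $\Nbad$ be the number of bad insertions of level at most $2L$. By \eqref{eq:sigma} and \eqref{eq:crowded},
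\begin{equation}\label{eq:bad}
\EE\Nbad\leq2bL(k^3\eta^2+2/\sigma)=O(k^3\eta^2bL).
\end{equation}

\paragraph{The process.} The state consists of nonnegative integers, all initially $0$: an offset $\phi$, a value $y_v$ for each counter, and a value $r_e$ for each key $e\neq p$. A \textit{drain} increments $\phi$ and decrements all positive $y_v$ and $r_e$. Insertions of $p$ are ignored. An insertion of $e\neq p$ is processed as follows.
\begin{enumerate}
\item If it is bad and has level at most $2L$, add $1$ to $y_v$ for all $v\in h(e)$.
\item If it is good, let $\tau$ be the third largest of the $k$ values $y_v$, $v\in h(e)$, counted with multiplicity. Set
\[
r_e\leftarrow\min(\tau,\ r_e+2k),\qquad\text{then}\qquad y_v\leftarrow\max(y_v,r_e)\quad\text{for all }v\in h(e).
\]
If now $r_e<\tau$, call the insertion \textit{far}, and add $1$ to $y_v$ for all $v\in h(e)$.
\item Perform one drain for each tick of this step. Then perform \textit{forced} drains as long as at least $\sigma$ of the values $r_{e'}$ are positive.
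\end{enumerate}
This process does not depend on $h(p)$. We may pay for far insertions as we do for bad ones because each of them also makes a large amount of propagation, and propagation is limited by expansion. The next lemma makes this precise.

\begin{lemma}\label{lem:amort}
Suppose that $W$ is expanding. Then there are at most $2k\Nbad/\sigma$ forced drains, and the sum of all the increases of the values $y_v$ is at most $2k^2\Nbad$.
\end{lemma}
\begin{proof}
Let $J=\{e:r_e>0\}$. The following properties hold between the operations of the process.
\begin{itemize}
\item[(i)] $r_e\leq y_v$ for all $v\in h(e)$. In particular, rule 2 never decreases $r_e$.
\item[(ii)] $r_e\leq q_e$ for $e\notin W$, if each tick is performed together with its drain.
\item[(iii)] $|J|\leq\sigma$, and $J\cup W$ is expanding.
\end{itemize}
Properties (i) and (ii) are clear from the rules. A step starts with $|J|<\sigma$ and adds at most one key to $J$. The set $J\cup W$ can grow only at a good insertion $t$ of a key outside $W$. By (ii), it is then contained in $P_t$, which is expanding. This proves (iii).

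Consider the potential
\[
\Psi=\sum_vy_v-(k-3)\sum_er_e .
\]
Suppose that rule 2 raises $r_e$ by $d$. Taking the maximum with $r_e$ leaves the three largest values on $h(e)$ unchanged, and by (i) raises each of the other $k-3$ by at most $d$. So $\Psi$ increases only through the additions of $1$, by $k$ for each far insertion and for each insertion counted by $\Nbad$. A drain decreases $\sum_er_e$ by $|J|$. By (i) and (iii), it decreases $\Psi$ by at least $|h(J)|-(k-3)|J|\geq|J|$.

Let $R$ be the sum of all the increases of the values $r_e$, and let $\Nfar$ be the number of far insertions. For the sake of counting, keep draining after the end of the stream until $J$ is empty. Then $\Psi\geq0$, and the drains have lowered $\Psi$ by at least $R$ in total. Hence $R\leq k(\Nbad+\Nfar)$. On the other hand, a far insertion raises $r_e$ by exactly $2k$, so $R\geq2k\Nfar$. It follows that
\[
\Nfar\leq\Nbad,\qquad R\leq2k\Nbad .
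\]
A forced drain decreases $\sum_er_e$ by at least $\sigma$, which gives the first claim. The increases of the $y_v$ add up to at most $k(\Nbad+\Nfar)+(k-3)R\leq2k^2\Nbad$.
\end{proof}

\subsubsection{Comparison with the sketch}

We now bring back the key $p$. An insertion is \textit{special} if it is a crowded insertion of $p$, or an insertion of a key $e\neq p$ with $|h(e)\cap h(p)|\geq2$. Let $X(t)$ be the number of special insertions of level at most $2L$ up to time $t$. Let $Y(t)$ be the sum of all the increases of the values $y_u$, $u\in h(p)$, up to time $t$. Note that $Y\geq y_u$ for $u\in h(p)$.

\begin{lemma}\label{lem:dom}
After every step,
\[
z_v\leq X+\phi+y_v\quad\text{for }v\notin h(p),\qquad\qquad z_v\leq X+\phi+Y\quad\text{for }v\in h(p).
\]
\end{lemma}
\begin{proof}
The right-hand sides, which we call the \textit{bounds}, start at $0$ and never decrease, even in a drain. We argue by induction on time. At an insertion of $e$, by Lemma~\ref{lem:z}, only the counters of $h(e)$ have to be checked, and their excess grows by at most $1$. There are four cases.

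\textit{The insertion is special.} If its level is at most $2L$, then $X$ increases by $1$. Otherwise, the $L$ insertions given by $(*)$ were special too, so $X\geq L$ and the inequalities are trivial.

\textit{It is a non-special insertion of $p$.} It has a private counter, so $\max_{v\in h(p)}z_v$ does not increase, by Lemma~\ref{lem:z}.

\textit{It is a non-special insertion which is bad or far.} The bound of every counter of $h(e)$ increases by at least $1$, unless the insertion is bad and has level greater than $2L$. In that case $e\in W$, so the insertion is crowded. The $L$ insertions given by $(*)$ were then crowded too, and the bounds on $h(e)$ are already at least $L$.

\textit{It is a non-special insertion which is good and not far.} At least four counters of $h(e)$ lie outside $h(M^*_{\ell_t}\setminus\{e,p\})$, and at most one of them is in $h(p)$. So there are three private counters outside $h(p)$. One of them, say $u$, has $y_u\leq\tau$, and therefore $z_u\leq X+\phi+\tau$ before the insertion. By Lemma~\ref{lem:z}, any excess that increases remains at most $X+\phi+\tau$. After rule 2, every $v\in h(e)$ has $y_v\geq r_e=\tau$, so its bound is at least this value.
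\end{proof}

We can now prove \eqref{eq:goal}. The key $p$ has at most $2L$ insertions of level at most $2L$. Another key shares two counters with $p$ with probability at most $\binom k2/w^2$, by Lemma~\ref{lem:na}. Hence
\[
\EE X\leq2Lk^3\eta^2+bLk^2/w^2\leq2Lk^3\eta^2+Lk^3/b=O(k^3\eta^2L).
\]
If $W$ is not expanding, we use $Z\leq L$. Otherwise, Lemma~\ref{lem:amort} gives $\phi\leq2kbL/D+2k\Nbad/\sigma$. Since the auxiliary process does not depend on $h(p)$, the same lemma shows that the average of $Y$ over $h(p)$ is at most $2k^2\Nbad/w$. By Lemma~\ref{lem:dom},
\[
\EE Z\ \leq\ \frac{2L}{\sigma}+\EE X+\frac{2kbL}{D}+\Big(\frac{2k}{\sigma}+\frac{2k^2}{w}\Big)\EE\Nbad .
\]
The first three terms are $O(k^3\eta L)$. The factor in parentheses is $O(k^4/(b\eta))$ by \eqref{eq:sigma} and $b\leq w\sqrt k$. By \eqref{eq:bad}, the last term is $O(k^7\eta L)$. This proves \eqref{eq:goal}, and Theorem~\ref{thm:upper}.

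\subsection{Proof of Theorem~\ref{thm:main}}

For $b=B^+$ we have $\ln k+5\ln\ln k-1\leq b/w\leq2\ln k$. Theorem~\ref{thm:lower} gives $\EE(s^b_p-c_p)_+=O(f_b/\ln^2k)$, and the left inequality of \eqref{eq:main} follows from Markov's inequality.

For $b=B^-$, the assumption $w\geq\ln k$ gives $b/(w-1)\leq\ln k-5\ln\ln k+2$. Hence $(1-1/w)^b\geq\ee^{-b/(w-1)}\geq\ee^{-2}(\ln k)^5/k$, and $\delta\leq\exp(-\ee^{-2}(\ln k)^5)$. The right inequality follows from Theorem~\ref{thm:upper} with $\varepsilon=1/\ln k$.

\section{Analysis for some families of streams}\label{sec:streams}

Theorem~\ref{thm:main} reduces the analysis of the sketch to that of a deterministic recursion. We give three examples and then discuss optimality. In the examples, $k\to\infty$, $n\geq k\ln k$ is arbitrary, and \textit{w.h.p.} means with probability tending to $1$, uniformly in the queried key.

\subsection{Streams without dominant keys}

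\begin{corollary}\label{cor:diffuse}
Suppose that the $\lceil 2B\rceil$ most frequent keys account for $o(T)$ insertions. Then, whatever the order of the stream, the error of a key $p$ satisfies w.h.p.
\[
c_p-a_p=\max_{0\leq t\leq T}\Big(\frac tB-a_p(t)\Big)+o\Big(\frac TB\Big).
\]
\end{corollary}
\begin{proof}
For $b=B^\pm$, identity \eqref{eq:mass} gives $f_b(t)=t/B+o(T/B)$, uniformly in $t$. Apply Lemma~\ref{lem:levels}(a) and Theorem~\ref{thm:main}.
\end{proof}

The error of a key is thus the largest amount by which its count has ever lagged behind the line $t/B$. A key that is frequent from the start has a negligible error. An equally frequent key that first appears in the middle of the stream has an error of at least $(1/2-o(1))T/B$.

\subsection{Independent keys and Zipf's distribution}

\begin{lemma}\label{lem:iid}
Let the keys be drawn independently, with probabilities $\pi_1\geq\pi_2\geq\cdots$. Let $\theta_b$ be the unique solution $\theta\geq0$ of
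\begin{equation}\label{eq:theta}
\theta+\sum_{i<b}\max(\pi_i,\theta)=1 .
\end{equation}
Then almost surely $f_b(t)/t\to\theta_b$, and $s^b_i(t)/t\to\max(\pi_i,\theta_b)$ uniformly in $i$.
\end{lemma}
\begin{proof}
Almost surely $a_i(t)/t\to\pi_i$ uniformly in $i$, by the Glivenko--Cantelli theorem. By \eqref{eq:mass}, $t\geq f(t)+\sum_{i<b}\max(a_i(t),f(t))$, so $\limsup f(t)/t\leq\theta_b$. Lemma~\ref{lem:levels}(a) then gives $s_i(t)\leq\max(\pi_i,\theta_b)t+o(t)$ uniformly. By \eqref{eq:mass} again, $t-f(t)$ is the sum of the estimates of some $b-1$ keys, hence is at most $(1-\theta_b)t+o(t)$. So $f(t)/t\to\theta_b$. The second limit follows from $s_i\geq\max(a_i,f)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this describes the sketch on long i.i.d.\ streams. For large $k$, it locates the transition between frequent and infrequent keys asked about in \cite{FK22}. We state the result for skewness $\beta>1$, where the frequent keys occupy a constant fraction of the table.

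\begin{corollary}\label{cor:zipf}
Let $\pi_i=i^{-\beta}/\zeta(\beta)$ for $i\geq1$, with $\beta>1$ fixed, and let $i^*=\lceil(1-1/\beta)B\rceil$. If $T$ is large enough in terms of $n$ and $k$, then w.h.p.
\[
c_i/T=\max(\pi_i,\pi_{i^*})+o(\pi_{i^*}).
\]
\end{corollary}
\begin{proof}
Let $r$ be the number of $i<b$ with $\pi_i>\theta_b$. Equation \eqref{eq:theta} reads $(b-r)\theta_b=\sum_{i>r}\pi_i$. It implies $\pi_b\leq\theta_b\leq1/b$. So, as $b\to\infty$, we have $r\to\infty$ and $\pi_{r+1}\leq\theta_b<\pi_r$. Since $\sum_{i>r}\pi_i\sim r\pi_r/(\beta-1)$, we obtain $r\sim(1-1/\beta)b$. Hence $\theta_{B^\pm}\sim\pi_{i^*}$. Apply Lemma~\ref{lem:iid}, and Theorem~\ref{thm:main} conditionally on the stream.
\end{proof}

\subsection{Sorted streams}

Let the keys have counts $a_1\geq a_2\geq\cdots$, eventually zero. Suppose that they are presented from the least to the most frequent, each in one block. Put $\Sigma_i=a_i+a_{i+b}+a_{i+2b}+\cdots$. After the block of key $i$, the counts in the table are $\Sigma_i\geq\cdots\geq\Sigma_{i+b-1}$. This follows by downward induction, as key $i-1$ raises the smallest count to $\Sigma_{i+b-1}+a_{i-1}=\Sigma_{i-1}$. Hence $f_b=\Sigma_b$ and $s_i^b=\max(\Sigma_i,\Sigma_b)$.

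Take $a_i=\lfloor Ni^{-\beta}\rfloor$ with $\beta>1$ and $N$ large enough in terms of $n$ and $k$, so that $T\sim\zeta(\beta)N$. Theorem~\ref{thm:main} shows that w.h.p.\ the estimate of an absent key is $(1+o(1))\,TB^{-\beta}$, and that the error of the most frequent key has the same asymptotic value. The frequencies are those of Corollary~\ref{cor:zipf}, yet the floor is multiplied by $\zeta(\beta)(1-1/\beta)^\beta$, which is about $0.41$ for $\beta=2$. On the other hand, the error of the most frequent key is no longer negligible compared to the floor.

\subsection{Optimality of the window}\label{sec:window}

\begin{proposition}\label{prop:window}
Fix a large $k$ and numbers $x^-,x^+>0$. Suppose that, in the single array model, \eqref{eq:main} holds with $\lfloor x^\pm w\rfloor$ in place of $B^\pm$, with probability at least $1/2$, for all large $n$, all streams and all keys. Then
\[
x^-\leq\ln k+O(1)\qquad\text{and}\qquad x^+\geq\ln k+\ln\ln k-O(1).
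\]
\end{proposition}
\begin{proof}
Let $b=\lfloor x^-w\rfloor$, insert $b-1$ distinct keys, and query an absent key $p$. Then $s^b_p=f_b=0$, so $c_p=0$ with probability at least $1/2$. This probability is at most $k(1-1/w)^{b-1}$, which tends to $k\ee^{-x^-}$ as $n\to\infty$. The first inequality follows.

The peelability threshold $\lambda_k$ satisfies $k\lambda_k=\min_{y>0}y/(1-\ee^{-y})^{k-1}$ \cite{Molloy05}, and this minimum is $\ln k+\ln\ln k+O(1)$. So we may assume $x^+<k\lambda_k$. Choose $\lambda$ with $x^+/k<\lambda<\lambda_k$. Draw the stream, and the key $p$, uniformly among $m=\lfloor\lambda n\rfloor$ keys, and let $T\to\infty$ and then $n\to\infty$. Below the peelability threshold, the relative error of a random key tends to $0$ in probability \cite[Theorem~2]{FK22}, so $c_p\sim T/m$. For $b=\lfloor x^+w\rfloor<m$, Lemma~\ref{lem:iid} gives $s_p^b\sim f_b\sim T/b$. The left inequality of \eqref{eq:main} thus forces $x^+\geq(1-1/\ln k)k\lambda$. It remains to let $\lambda\to\lambda_k$.
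\end{proof}

Note that the factor $\sqrt{kx\ee^{-x}}$ of Theorem~\ref{thm:lower} becomes small precisely at $x=\ln k+\ln\ln k+O(1)$. The lower bound therefore takes effect within $O(w)$ cells of the peelability threshold.

\section{Concluding remarks}

We have shown that a conservative Count-Min sketch with many hash functions reproduces, key by key and on every stream, the estimates of a Space-Saving table with about $n\ln k/k$ cells, although it stores no keys. The error floor seen in experiments corresponds to the smallest count of this table. The keys counted accurately are those that stay above it throughout the stream.

An update with a positive integer weight acts, in both algorithms, like consecutive unit insertions. Since our bounds do not depend on the length of the stream, they apply without change to weighted updates, such as byte counts in network traffic.

The equivalence is asymptotic in $k$, and by Proposition~\ref{prop:window} the convergence is necessarily slow. For the small values of $k$ used in practice, our results do not give the leading constant of the error, and Theorem~\ref{thm:upper} assumes $k\geq6$. It would be interesting to find the best pair of table sizes for each fixed $k$. We also assumed fully random hashing and a stream chosen independently of it. We do not know how much independence the equivalence requires.

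\end{document}
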